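# Quantum Principal Component Analysis for Signed Mixtures of Unknown States

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum principal component analysis (QPCA) prepares the leading eigenvectors of a density matrix from copies of it. Centering, deflation and background subtraction lead instead to a difference $H=\rho_+-\rho_-$ of unknown positive matrices with total trace one, accessible through samples labelled by a sign. Suppose the largest eigenvalue of $H$ and its gap are both at least a known $\gamma$. We prepare the top eigenvector with infidelity $\epsilon$ from $O(\gamma^{-2}(\epsilon^{-1}+\mathrm{polylog}(1/\gamma)))$ samples, in any dimension and with efficient circuits. This is optimal in the worst case up to the additive polylogarithmic term, whereas exponentiation followed by phase estimation can need order $\gamma^{-3}$ samples. For any fixed number of positive, gapped leading eigenvalues, we prepare their eigenvectors jointly from $N$ samples with infidelity at most $V/N+o(1/N)$. The constant $V$ is explicit, and no algorithm improves it throughout a neighborhood of a full-rank instance. The main tool is a memory of fermions, in which Pauli exclusion lets one stream of samples filter many candidates at once. As a consequence, a noiseless processor can turn a quasiprobability representation of a pure state, with overhead $\Gamma$, into the state itself using $\widetilde O(\Gamma^2/\epsilon)$ samples.

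## I. Introduction

Lloyd, Mohseni and Rebentrost [1] showed that copies of a state $\rho$ can generate the evolution $e^{-i\rho t}$ and thereby reveal the eigenvectors of $\rho$. Since a covariance matrix can be encoded in a density matrix [1, 2], this gave a quantum form of principal component analysis. The same task has been studied as purity amplification [3–8], and its cost is now well understood. For a single state with gap $\gamma$, the worst-case number of copies needed for infidelity $\epsilon$ is $\Theta(1/(\gamma^2\epsilon))$.

Our starting point is the work of Nghiem [9], which twice has to subtract one matrix from another. It removes a component that has already been found, giving $\rho-r_1|\lambda_1\rangle\langle\lambda_1|$, and it removes the centroid of the data, giving $\bar\rho-\mu\mu^\dagger$. Subtraction also defines contrastive PCA [10], which compares a dataset with a background. It underlies the quasiprobability methods of error mitigation and virtual distillation [11, 12] as well. This raises a basic question: how many copies does QPCA need when the matrix is a signed mixture of unknown states?

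The optimal algorithms for one state do not answer it. They select an eigenvector of the state being sampled, while an eigenvector of $\rho_+-\rho_-$ need not be an eigenvector of either term. One can simulate the difference as a Hamiltonian [13] and run phase estimation on a sample. Each trial then costs about $\gamma^{-2}$ copies and may succeed with probability only about $\gamma$. To our knowledge, the resulting cubic dependence on $1/\gamma$ is the best dimension-independent one provided by earlier methods.

We show that the cost is quadratic up to logarithms, as it is without signs. Our results are the following.

* With no gap assumption, the largest positive eigenvalue can be estimated to accuracy $w$ from $\widetilde O(w^{-2})$ samples (Theorem 1).
* Suppose the $R$ leading eigenvalues and their gaps are at least a known $\gamma$. Once $N\gamma^2$ exceeds a fixed polynomial in $R$ and $\log(1/\gamma)$, $N$ samples give all $R$ eigenvectors with joint infidelity at most $V/N+(N\gamma^2)^{-6/5}$. Here $V\le\pi^2/(3\gamma^2)$ for every $R$ (Theorem 2).
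* The rate $1/(\gamma^2\epsilon)$ is necessary, and $V$ is the optimal local asymptotic constant at every full-rank gapped instance (Theorem 3).

Section II reviews earlier algorithms and fixes the model. Section III constructs a fermionic sieve, which removes the extra factor $1/\gamma$. Section IV reaches the optimal accuracy, treats several components and proves the lower bounds. Section V gives applications, and Section VI states what remains open. Standard tools are collected in the Appendix.

## II. Review of Previous Algorithms and the Signed Model

**Definition 1 (Signed samples).** A *source* is a pair of positive semidefinite $d\times d$ matrices $\rho_+,\rho_-$ such that $\tau=\rho_++\rho_-$ has trace one. A *sample* is a classical sign together with a quantum register, in the state
$$\omega=|+\rangle\langle+|\otimes\rho_++|-\rangle\langle-|\otimes\rho_- .$$
The target matrix is $H=\rho_+-\rho_-$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $v_1,v_2,\dots$. For $R<d$, the source is *$(R,\gamma)$-gapped* if $\lambda_R\ge\gamma$ and $\lambda_k-\lambda_{k+1}\ge\gamma$ for all $k\le R$.

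Ordinary QPCA is the case $\rho_-=0$. The infidelity of an output $\sigma$ with a target $v$ is $1-\langle v|\sigma|v\rangle$. Gate counts refer to arbitrary one- and two-qubit gates.

Write $|f|_\tau=\langle f|\tau|f\rangle^{1/2}$, so that $|f|_\tau\le\|f\|$. For complex numbers with $|b_\pm|\le b$, Cauchy–Schwarz gives
$$|\langle g|(b_+\rho_++b_-\rho_-)|f\rangle|\le b\,|g|_\tau|f|_\tau. \tag{1}$$

Kimmel et al. [13] extended the partial swaps of [1] to linear combinations. Their method simulates $e^{-iHt}$ on one register, with error $\delta$, from $O(t^2/\delta)$ samples. Resolving the gap takes $t\sim1/\gamma$. A sample used as a trial state has overlap $\langle v_1|\tau|v_1\rangle$ with the target, and this can be as small as $\lambda_1$. These two facts give the cubic cost mentioned above.

The optimal error will be expressed through
$$S_k=\sum_{j\ne k}\frac{|v_j\rangle\langle v_j|}{\lambda_k-\lambda_j},\qquad V_k=\operatorname{Tr}(S_k^2\tau)=\sum_{j\neq k}\frac{\langle v_j|\tau|v_j\rangle}{(\lambda_k-\lambda_j)^2},\qquad V=\sum_{k\le R}V_k. \tag{2}$$
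For a gapped source, $V_k\le\gamma^{-2}$. Summing over $k$ first, and using the spacing of the eigenvalues, gives $V\le2\sum_{i\ge1}(i\gamma)^{-2}=\pi^2/(3\gamma^2)$. For $\rho_-=0$, the quantity $V_k$ is the known leading constant of purity amplification [5, 8].

## III. New Quantum Algorithm for Signed Mixtures

We want to test about $1/\gamma$ candidates with the samples that normally test one. The danger is that many candidates occupy the same direction and together disturb each passing sample. We prevent this by keeping them antisymmetric.

### A. One sample acting on many fermions

The memory holds a classical number $\ell$ of registers, called particles, in a state supported on the antisymmetric subspace. We describe the branches in which the algorithm is still running by a subnormalized state $\sigma=\bigoplus_\ell\sigma_\ell$. Its particle and hole matrices are
$$D(\sigma)=\sum_{\ell\ge1}\ell\,\operatorname{Tr}_{2,\dots,\ell}\sigma_\ell,\qquad h(\sigma)=(\operatorname{Tr}\sigma)I-D(\sigma).$$
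Both are linear in $\sigma$. Both are positive semidefinite, the second by Pauli exclusion (see the Appendix). Dropping a branch therefore decreases both.

Fix $0<\theta\le1/4$ and an integer *cap* $m$ with $2\le m\le1/\theta$. Put
$$\kappa=2m\theta^2,\qquad\beta_s=\kappa/2-is\theta\quad(s=\pm1).$$
The modulus $|\beta|$ does not depend on $s$, and $|\beta|^2\le2\theta^2=\kappa/m$.

A *step* acts on a memory with $\ell<m$. It appends a sample of sign $s$ and performs the measurement with Kraus operators
$$M_0=I-(\ell+1)\beta_s\Pi,\qquad M_1=\sqrt{(\ell+1)\big(\kappa-(\ell+1)|\beta|^2\big)}\;\Pi,$$
where $\Pi$ is the antisymmetric projector on $\ell+1$ registers. One checks directly that $M_0^\dagger M_0+M_1^\dagger M_1=I$. On outcome 0 the last register is discarded. On outcome 1 it is kept, and we say that the sample is *absorbed*. The memory stays antisymmetric in both cases. A coherent antisymmetry test [14] implements the step with $\mathrm{poly}(m)\log d$ gates.

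**Lemma 1 (One step).** Let $Y=i\theta H+\kappa\tau/2$ and $C=I-Y$. Primes denote values after a step, averaged over its sign and outcome.

1. For every memory state, the absorption probability is at most $\kappa$.
2. $h'\le ChC^\dagger+2\theta^2I$.
3. If $0\le O\le I$, then $\operatorname{Tr}(OD')\le\operatorname{Tr}(Oe^{-i\theta H}De^{i\theta H})+2\kappa$.
4. For every vector $f$, we have $\|C^\dagger f\|^2\le\|f\|^2-\frac\kappa2|f|_\tau^2$ and $|C^\dagger f|_\tau\le2|f|_\tau$.

*Proof.* First fix $\ell$. For a one-particle operator $A$, write $A_{\rm tot}=\sum_{i\le\ell}A_i$. On states antisymmetric in the first $\ell$ registers, $(\ell+1)\Pi$ acts as $I-\sum_{i\le\ell}\mathrm{SWAP}_{i,\ell+1}$. Hence
$$\operatorname{Tr}_{\ell+1}[(\ell+1)\Pi(\sigma\otimes\rho_s)]=(\operatorname{Tr}\rho_s-(\rho_s)_{\rm tot})\,\sigma .$$
Let $c_j^\dagger$ create a fermion in the $j$th eigenvector of $\tau$, whose eigenvalue is $\tau_j$. Set
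$$G=(\ell+1)\Pi(\sigma\otimes\tau)\Pi=\sum_j\tau_jc_j^\dagger\sigma c_j .$$
Then $\operatorname{Tr}G\le\operatorname{Tr}\sigma$. The absorbed branch is $(\kappa-(\ell+1)|\beta|^2)G$, which proves part 1. Adding both outcomes and both signs gives the exact identity
$$\sigma'=\sigma-i\theta[H_{\rm tot},\sigma]+\kappa\Big(G-\tfrac12\{I-\tau_{\rm tot},\sigma\}\Big)+|\beta|^2(\ell+1)\big(\operatorname{Tr}_{\ell+1}G-G\big).$$

We apply $D(\cdot)$ to each term. Since $I-\tau_{\rm tot}=\sum_j\tau_jc_jc_j^\dagger$, the term with $\kappa$ is a Lindblad generator whose jumps are linear in the fermions. Such generators give closed one-particle equations, as is standard [15]. Here the anticommutation relations give
$$\sum_j\tau_j\Big(c_jc_a^\dagger c_bc_j^\dagger-\tfrac12\{c_jc_j^\dagger,c_a^\dagger c_b\}\Big)=\tfrac12(\tau_a+\tau_b)\,c_bc_a^\dagger ,$$
so this term contributes $\frac\kappa2\{\tau,h\}$. Also $D(\operatorname{Tr}_{\ell+1}G)=\frac{\ell}{\ell+1}D(G)$. Thus
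$$D'=D-i\theta[H,D]+\tfrac\kappa2\{\tau,h\}-|\beta|^2D(G). \tag{3}$$
The number $\ell$ has dropped out, so (3) holds for mixtures over $\ell$. Equivalently,
$$h'=ChC^\dagger-YhY^\dagger+|\beta|^2D(G).$$
Pauli exclusion gives $D(G)\le I$, which proves part 2.

For part 3, drop the last term of (3). The anticommutator term has trace norm at most $\kappa$. The first two terms differ from $e^{-i\theta H}De^{i\theta H}$ by at most $2\theta^2\operatorname{Tr}D\le\kappa$ in trace norm.

Finally, $Y^\dagger=\sum_s\beta_s\rho_s$, so (1) gives $\|Y^\dagger f\|\le|\beta||f|_\tau$. Hence $\|C^\dagger f\|^2\le\|f\|^2-(\kappa-|\beta|^2)|f|_\tau^2$ and $|C^\dagger f|_\tau\le(1+|\beta|)|f|_\tau$. Part 4 follows because $|\beta|^2\le\kappa/2\le1$. ∎

The error $2\theta^2$ in part 2 does not grow with the number of particles. The remaining effect of sharing samples is the damping term $\kappa\tau/2$ in $C$. Its accumulated effect can be large, so we cannot treat it as a perturbation. We use instead that damping a hole means creating a particle.

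### B. The sieve

Fix $0<w\le1/2$ and a window $[a,b]\subseteq[w,1]$. Call $(a-w,b+w)$ the *enlarged window*. For a positive integer $L$, put
$$\zeta=10^{-5}L^{-4},\qquad\theta=2^{-L-1}.$$
Lemma 5 gives a polynomial $p$ of degree at most $T=2\lceil c_0w^{-1}\log(1/\zeta)\rceil$, bounded by one on the unit circle, with the following properties:

* $|p(e^{-iy})|\ge1-\zeta$ for $y$ in the window;
* $|p(e^{-iy})|\le\zeta$ for $y\in[-\pi,\pi]$ outside the enlarged window.

Choose the least $L$ with $T\theta\le\zeta$. Then $L=O(\log(1/w))$ and, by minimality, $1/\theta\le2T/\zeta$.

Give each register an additional *path* qubit. By Lemma 4, there are unitaries $u_0,\dots,u_T$ on this qubit such that
$$U=u_T\Lambda u_{T-1}\cdots\Lambda u_0,\qquad\Lambda=e^{-iH\otimes|1\rangle\langle1|},$$
satisfies $\langle0|U|0\rangle=p(e^{-iH})$. Every incoming sample is given path $|1\rangle$. Lemma 1 then applies with $\rho_\pm\otimes|1\rangle\langle1|$ in place of $\rho_\pm$. Within a round, $H$, $\tau$ and $|\cdot|_\tau$ refer to this extended source.

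**The sieve.** Start with an empty memory. For $j=L,L-1,\dots,1$, perform the following round with cap $m_j=2^{j+1}$.

1. Go through the circuit $U$. Apply each $u_t$ to all path qubits, and replace each $\Lambda$ by $1/\theta$ steps. Abort if $\ell$ reaches $m_j$.
2. Measure all path qubits and discard the particles with path 1. The others remain antisymmetric.
3. If $\ell\ge m_j/4$, output the first particle and stop.

If no round stops, there is no output. A round has $n_0=T/\theta$ steps, and $n_0\theta^2\le\zeta$. The sieve uses at most $Ln_0=O(w^{-2}L^5\log^2L)$ samples.

**Lemma 2 (Sieve).** Let $Q$ project onto the eigenvectors of $H$ with eigenvalues outside the enlarged window.

1. The probability that the sieve outputs a register which passes the test $Q$ is at most $1/(5000L^3)$.
2. If $[a,b]$ contains an eigenvalue of $H$, the sieve gives an output with probability at least $1/(150L^3)$.

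*Proof.* Write $\kappa_j=2m_j\theta^2$, so that $n_0\kappa_j\le2m_j\zeta$.

*Aborts.* Round $j$ begins with fewer than $m_j/2$ particles, so an abort requires more than $m_j/2$ absorptions. Their expected number is at most $2m_j\zeta$. By Markov's inequality, the total abort probability is at most $4L\zeta$.

*Wrong outputs.* Apply Lemma 1(3) through round $j$, with final observable $Q\otimes|0\rangle\langle0|$. After the path measurement,
$$\operatorname{Tr}(QD)\le\zeta^2m_j+2n_0\kappa_j\le5\zeta m_j .$$
An output is one of at least $m_j/4$ particles with identical marginals. The probability of an output in this round that passes $Q$ is therefore at most $20\zeta$. Summing over the rounds proves part 1.

*Holes.* Let $C_j$ be the contraction of Lemma 1 for round $j$. Let $W_j$ be obtained from $U$ by replacing each $\Lambda$ with $C_j^{1/\theta}$. Define operators on $\mathbb C^d$ by
$$B_j=\langle0|W_j|0\rangle,\qquad E_j=I-\langle0|W_jW_j^\dagger|0\rangle\ge0 .$$
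Between rounds all particles have path 0, and we regard $h$ as an operator on $\mathbb C^d$. The full hole matrix at the start of a round is then at most $h\otimes|0\rangle\langle0|+I\otimes|1\rangle\langle1|$. Apply Lemma 1(2) at every step and take the path-0 block. Aborting and stopping only decrease the hole matrix, so
$$I-h_{\rm after}\ \ge\ B_j(I-h_{\rm before})B_j^\dagger+E_j-2\zeta I. \tag{4}$$
Initially $h=I$. After the last round, any remaining branch has an empty memory. At that point $I-h$ equals $\Pr[\text{output or abort}]\cdot I$.

Let $v$ be a unit eigenvector with eigenvalue in $[a,b]$. Follow it backward in time by setting
$$f_1=v,\qquad f_{j+1}=B_j^\dagger f_j,\qquad\alpha_j=\langle f_j|E_j|f_j\rangle,\qquad\alpha=\sum_{j=1}^L\alpha_j .$$
Iterating (4) and subtracting the abort probability gives
$$\Pr[\text{output}]\ge\alpha-6L\zeta. \tag{5}$$
Here $\alpha_j$ is the squared norm lost by $f_j\otimes|0\rangle$ under $W_j^\dagger$. It remains to bound $\alpha$ from below.

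*Comparing consecutive rounds.* For the analysis only, add a round $L+1$ in which the Hamiltonian is switched off. That is, put $C_{L+1}=I-\kappa_L\tau/2$, and define $W_{L+1}$, $B_{L+1}$ and $f_{L+2}$ as before. This operator satisfies Lemma 1(4) with $\kappa=\kappa_L$. We claim that
$$\|(B_{j+1}^\dagger-B_j^\dagger)f_j\|\le3\sqrt{\alpha_j}\qquad(1\le j\le L). \tag{6}$$

Write $\kappa=\kappa_j$ and $K=C_{j+1}^\dagger-C_j^\dagger$. For $j<L$ we have $K=-\kappa\tau/2$. For $j=L$ we have $K=-i\theta H$ and $\theta=\kappa/2$. In both cases (1) gives $|\langle g|K|f\rangle|\le\frac\kappa2|g|_\tau|f|_\tau$.

Propagate $f_j\otimes|0\rangle$ through $W_j^\dagger$ and $W_{j+1}^\dagger$, one factor at a time. Call the two current vectors $f$ and $f+e$. The path unitaries preserve $\|e\|$ and $\|f\|$. At any other factor, $e$ becomes $e'=C_{j+1}^\dagger e+Kf$. Lemma 1(4) gives
$$\|e'\|^2\le\|e\|^2-\tfrac\kappa2|e|_\tau^2+2\kappa|e|_\tau|f|_\tau+\tfrac{\kappa^2}4|f|_\tau^2\le\|e\|^2+3\kappa|f|_\tau^2 .$$
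At the same factor, $\|f\|^2$ decreases by at least $\frac\kappa2|f|_\tau^2$. Summing gives $\|e\|^2\le6\alpha_j$ at the end, which implies (6).

*The two ends of the chain.* In round 1 we have $\|C_1-e^{-i\theta H}\|\le(\theta^2+\kappa_1)/2=4.5\,\theta^2$. Hence $\|W_1-U\|\le4.5\,\zeta$. There is therefore a phase $z$ with $\|f_2-zf_1\|\le6\zeta$.

At the other end, $B_{L+1}=p(A)$ for a Hermitian $A$ with spectrum in $[0,1]$. The enlarged window lies in $(0,\pi)$. So the polynomial $\xi\mapsto p(\xi)\overline{p(\bar\xi)}$ has modulus at most $\zeta$ on the unit circle. By the maximum principle, $|p(\xi)|^2\le\zeta$ for $\xi\in[0,1]$. Thus $\|f_{L+2}\|\le\sqrt\zeta$.

Put $r_j=\|f_{j+1}-zf_j\|$. The identity
$$f_{j+2}-zf_{j+1}=B_{j+1}^\dagger(f_{j+1}-zf_j)+z(B_{j+1}^\dagger-B_j^\dagger)f_j$$
and (6) give $r_{j+1}\le r_j+3\sqrt{\alpha_j}$. By Cauchy–Schwarz, $r_j\le6\zeta+3\sqrt{L\alpha}$ for all $j\le L+1$. Consequently
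$$1-\sqrt\zeta\le\|f_1\|-\|f_{L+2}\|\le(L+1)\big(6\zeta+3\sqrt{L\alpha}\big).$$
This forces $\alpha\ge1/(144L^3)$, and (5) proves part 2. ∎

The sieve already solves the gap-free form of the problem.

**Theorem 1 (Largest eigenvalue of a signed mixture).** For any source and any $w,\delta\in(0,1/2]$, there is an algorithm, depending only on $w$ and $\delta$, that uses
$$O\big(w^{-2}\log^{10}(2/w)\log(2/\delta)\big)$$
samples and succeeds with probability at least $1-\delta$. On success it returns $\tilde\lambda$ with $|\tilde\lambda-\max(\lambda_1,0)|\le w$. If $\lambda_1\ge3w$, it also returns a state with weight at least $0.9$ on the eigenvalues above $\lambda_1-3w$. The gate count is polynomial in the number of samples, times $\log d$.

*Proof.* Count the outputs in $O(L^3\log(L/\delta))$ runs of the sieve. By Lemma 2 and a Chernoff bound, this gives a test which says yes if the window contains an eigenvalue, and no if the enlarged window contains none. With a suitable constant, $O(L)$ such tests are all correct except with probability $\delta/2$.

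Take $b=1$ and bisect over $a\in\{0,w,2w,\dots\}$, treating $a=0$ as yes and $a>b$ as no. After $O(L)$ tests we have a yes at some $a$ and a no at $a+w$. Return $\tilde\lambda=a$.

If $\lambda_1\ge3w$, then $[\tilde\lambda-w,1]$ is an allowed window containing $\lambda_1$. Run its sieve until it gives an output, at most $O(L^3\log(2/\delta))$ times. By Lemma 2, the output has weight at most $0.03$ outside the enlarged window. ∎

## IV. Extension, Optimality and Comparison

### A. From a rough component to several accurate ones

Let the source be $(R,\gamma)$-gapped, and suppose we know estimates with $|\tilde\lambda_k-\lambda_k|\le\gamma/20$. We refine $R$ candidate registers against one common block of $n\ge\gamma^{-2}$ samples. For candidate $k$, define
$$X_k=\frac1n\sum_{i=1}^nZ_i\,\mathrm{SWAP}_{k,i},$$
where $Z_i$ is the sign of sample $i$. This is a signed version of the Jucys–Murphy operator familiar from Schur–Weyl methods.

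Fix a smooth function $0\le\chi\le1$ which equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Put $\chi_k(y)=\chi((y-\tilde\lambda_k)/\gamma)$. For $k=1,\dots,R$, perform a test whose accepting Kraus operator is $F_k=\chi_k(X_k)$. Accept if all the tests accept.

These tests need no further samples, because $X_k$ is a known average of $n$ Hermitian unitaries. Hamiltonian simulation, a Fejér approximation of $\chi_k$ and Lemma 4 implement $F_k$ to any inverse polynomial accuracy with $\mathrm{poly}(n)\log d$ gates. This error is absorbed in the bounds below.

**Lemma 3 (Refinement).** Suppose the candidates are independent of the block and have joint infidelity $\epsilon_0$ with $v_1\otimes\cdots\otimes v_R$. Put $\eta=1/(n\gamma^2)$. The probability of rejection is at most $\epsilon_0+O(R^2\eta)$. The probability of accepting and then failing the test for $v_1\otimes\cdots\otimes v_R$ is at most
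$$\Big(\sqrt{V/n}+O(R^2\eta)\Big)^2 .$$
For a single component $k$, the same holds with $V_k$ in place of $V$ and $R=1$. The constants are absolute.

*Proof.* Purify sample $i$ to $\Omega_i$, and let $\Omega=\bigotimes_i\Omega_i$. Let $\phi$ be any unit vector of the candidates and a reference system. Write $H_k$ for $H$ acting on candidate $k$, and
$$\Delta_k=X_k-H_k=\frac1n\sum_i\delta_{ki},\qquad\|\delta_{ki}\|\le2,\qquad\langle\Omega_i|\delta_{ki}|\Omega_i\rangle=0 .$$
For every contraction $A$ on the candidates,
$$\|\Delta_kA\Delta_l(\phi\otimes\Omega)\|\le10/n. \tag{7}$$
To see this, expand the product into terms $\delta_{ki}A\delta_{li'}$. Those with $i=i'$ contribute at most $4/n$. A term with $i\ne i'$ leaves exactly samples $i$ and $i'$ orthogonal to their initial states. Different unordered pairs thus give orthogonal vectors, each of norm at most $8/n^2$. Together they contribute at most $6/n$.

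Write $\chi_k(y)=\int\mu_k(t)e^{ity}dt$. Then $\int|\mu_k(t)||t|^qdt=O(\gamma^{-q})$ for $q=1,2$. Duhamel's formula reads
$$e^{itX_k}=e^{itH_k}+i\int_0^te^{i(t-u)X_k}\Delta_ke^{iuH_k}\,du. \tag{8}$$
Substitute it into itself once and integrate against $\mu_k$. The zeroth-order term is $P_k=|v_k\rangle\langle v_k|$ on candidate $k$. The first-order term is given by the divided differences of $\chi_k$. This function is locally constant on the spectrum of $H$, so that term is
$$K_k=S_k\Delta_kP_k+P_k\Delta_kS_k .$$
By (7), the remainder has norm $O(\eta)$ on $\phi\otimes\Omega$. Using (8) only once, together with (7) and $\|S_l\|\le1/\gamma$, also gives $\|(F_k-P_k)K_l(\phi\otimes\Omega)\|=O(\eta)$.

Let $P=\prod_kP_k$. Since each $F_k$ is a contraction, induction on the number of factors gives
$$F_R\cdots F_1(\phi\otimes\Omega)=\Big(P+\sum_kK_k\prod_{l\ne k}P_l\Big)(\phi\otimes\Omega)+O(R^2\eta). \tag{9}$$
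Now let $\phi$ purify the candidates. Projecting the samples in (9) onto $\Omega$ removes the first-order terms. The accepting amplitude is thus at least $\|P\phi\|-O(R^2\eta)$, which gives the rejection bound.

Applying $I-P$ to (9) leaves $\sum_kS_k\Delta_k(P\phi\otimes\Omega)+O(R^2\eta)$. The summands are orthogonal, because in the $k$th one exactly candidate $k$ is orthogonal to its target. Contributions of different samples are also orthogonal, and $S_kH_kv_k=0$. Therefore
$$\|S_k\Delta_k(v_k\otimes\Omega)\|^2=\frac1n\|S_k\,\mathrm{SWAP}_{k,1}(v_k\otimes\Omega_1)\|^2=\frac{\operatorname{Tr}(S_k^2\tau)}n .$$
Summing over $k$ completes the proof. ∎

**Theorem 2 (Principal components of a signed mixture).** There is an absolute constant $c$ with the following property. Given $R$, $\gamma$ and $N$ such that
$$x:=N\gamma^2\ge\big(2R\log(4/\gamma)\big)^c,$$
there is an algorithm with $\mathrm{poly}(N)\log d$ gates that maps $N$ samples of any $(R,\gamma)$-gapped source to a state $\sigma$ satisfying
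$$1-\langle v_1\otimes\cdots\otimes v_R|\sigma|v_1\otimes\cdots\otimes v_R\rangle\le\frac VN+x^{-6/5}.$$
No postselection is involved. In particular, infidelity $\epsilon$ is reached with
$$N=O\Big(\gamma^{-2}\big[\epsilon^{-1}+(2R\log(4/\gamma))^c\big]\Big).$$

*Proof.* The algorithm has three stages. Set $w=\gamma/20$.

*Eigenvalues.* Find $\tilde\lambda_1$ by Theorem 1. For $k\ge2$, repeat its bisection with $b=\tilde\lambda_{k-1}-\gamma/2$. Since $\lambda_k<b$ and $\lambda_{k-1}>b+w$, this locates $\lambda_k$ within $w$. Make the total failure probability $x^{-2}$, and condition on correct estimates.

*Candidates.* One attempt for component $k$ runs the sieve on $[\tilde\lambda_k-w,\tilde\lambda_k+w]\cap[w,1]$ until it gives an output, at most $150L^3$ times. It then refines that output with $\lceil x^{5/8}/\gamma^2\rceil$ new samples. By Lemmas 2 and 3, the attempt is accepted with probability at least $1/2$. Its conditional infidelity is $O(x^{-5/8})$.

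Allow $\lceil\log_2x\rceil$ attempts, and use an arbitrary state if all fail. Doing this twice for each $k$ gives two independent $R$-tuples, each with joint infidelity at most $\epsilon_0=O(Rx^{-5/8})$. The first two stages use
$$O\big(R\gamma^{-2}(x^{5/8}+\log^{10}(4/\gamma))\log x\big)$$
samples. For large enough $c$ this is at most $Nx^{-1/4}$.

*Final refinement.* Refine the first tuple with the remaining $n\ge N(1-x^{-1/4})$ samples. Output it if it is accepted, and output the second tuple otherwise. The total infidelity is at most
$$\Big(\sqrt{V/n}+O(R^2/x)\Big)^2+\big(\epsilon_0+O(R^2/x)\big)\epsilon_0+x^{-2}.$$
Since $V/N=O(1/x)$, this is at most $V/N+O(R^4x^{-5/4})$. For large enough $c$, the last term is at most $x^{-6/5}$. ∎

### B. Lower bounds

We use the right logarithmic derivative method of Yuen and Lax [16], which Marvian [17] applied to distillation, together with van Trees averaging [18]. The basic inequality is the following. Let $\mathcal A$ be a channel and $\sigma=\mathcal A(\omega^{\otimes N})$. For any operators $E$ and $M$, Cauchy–Schwarz and the Kadison–Schwarz inequality give
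$$\big|\operatorname{Tr}[E\,\mathcal A(\omega^{\otimes N}M^\dagger)]\big|^2\le\operatorname{Tr}(E^\dagger E\sigma)\,\operatorname{Tr}(M^\dagger M\omega^{\otimes N}). \tag{10}$$

**Theorem 3 (Optimality).**

1. Let $\gamma\le1/2$ and $\epsilon\le1/100$. Any channel that prepares $v_1$ with infidelity at most $\epsilon$ for all $(1,\gamma)$-gapped sources needs $N\ge1/(600\gamma^2\epsilon)$ samples, even for $d=2$.
2. Let $\omega_0$ be an $(R,\gamma)$-gapped source with $\rho_+$ and $\rho_-$ positive definite. Fix any neighborhood of $\omega_0$ and any sequence of channels $\mathcal A_N$. If $r_N$ is the supremum of the joint infidelity of $\mathcal A_N$ on that neighborhood, then $\liminf_{N\to\infty}Nr_N\ge V(\omega_0)$.

*Proof of part 1.* Take
$$\rho_+=\tfrac{1-\gamma}4I+\gamma|v\rangle\langle v|,\qquad\rho_-=\tfrac{1-\gamma}4I, \tag{11}$$
so that $H=\gamma|v\rangle\langle v|$. Let $e\perp v$ be a unit vector. Define $\omega'$ in the same way from $v'=\cos\varphi\,v+\sin\varphi\,e$, where $\sin\varphi=5\sqrt\epsilon$.

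Each of the two outputs $\sigma,\sigma'$ is within $\sqrt\epsilon$ of its target in operator norm. For $E=|v\rangle\langle e|$ it follows that
$$|\operatorname{Tr}E(\sigma'-\sigma)|\ge\sin\varphi\cos\varphi-2\sqrt\epsilon\ge\sqrt\epsilon,\qquad\operatorname{Tr}(E^\dagger E\sigma)\le\epsilon .$$
Apply (10) with $M^\dagger=(\omega^{-1}\omega')^{\otimes N}-I$. This gives $(1+q)^N-1\ge1$, where
$$q=\operatorname{Tr}[(\omega'-\omega)^2\omega^{-1}]\le8\cdot2\gamma^2\sin^2\varphi=400\gamma^2\epsilon .$$
Hence $N\ge(\ln2)/q\ge1/(600\gamma^2\epsilon)$.

*Proof of part 2.* The positive definite sources form an open subset of a real affine space. Near $\omega_0$, choose $v_1,\dots,v_R$ smoothly, together with a smooth orthonormal basis $(e_{kj})_j$ of each $v_k^\perp$. Let $\mathbf v=\bigotimes_kv_k$ and $P=|\mathbf v\rangle\langle\mathbf v|$. For $\nu=(k,j)$, let $\mathbf e_\nu$ be $\mathbf v$ with its $k$th factor replaced by $e_{kj}$. Define
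$$E_\nu=|\mathbf v\rangle\langle\mathbf e_\nu|,\qquad A_\nu=Z\otimes|v_k\rangle\langle e_{kj}|S_k,\qquad V_\nu=\operatorname{Tr}(\omega A_\nu^\dagger A_\nu).$$
Then $\operatorname{Tr}(\omega A_\nu)=0$ and $\sum_\nu V_\nu=V$.

The matrix $\omega A_\nu^\dagger$ is traceless and block diagonal in the sign. It therefore defines a complex tangent vector field. Let $\partial_\nu$ be the derivative along it. First-order perturbation theory gives $\operatorname{Tr}(E_\nu\partial_\nu P)=V_\nu$.

Also $\partial_\nu\omega^{\otimes N}=\omega^{\otimes N}M^\dagger$, where $M$ is the sum of $A_\nu$ over the $N$ samples. For $\sigma=\mathcal A_N(\omega^{\otimes N})$, inequality (10) gives
$$|\operatorname{Tr}(E_\nu\partial_\nu\sigma)|^2\le NV_\nu\langle\mathbf e_\nu|\sigma|\mathbf e_\nu\rangle .$$
The vectors $\mathbf e_\nu$ are orthonormal and orthogonal to $\mathbf v$, so $\sum_\nu\langle\mathbf e_\nu|\sigma|\mathbf e_\nu\rangle\le r_N$.

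Let $\pi$ be a smooth probability density with small compact support around $\omega_0$. Since $\|\sigma-P\|_1\le2\sqrt{r_N}$, integration by parts gives
$$\int\pi\operatorname{Tr}[E_\nu\partial_\nu(\sigma-P)]=O(\sqrt{r_N}),$$
with a constant independent of $N$. Put $\bar V=\int\pi V$. Summing over $\nu$ and using Cauchy–Schwarz yields
$$\bar V\le\sqrt{Nr_N\bar V}+O(\sqrt{r_N}).$$
Thus $\liminf Nr_N\ge\bar V$. Shrinking the support of $\pi$ finishes the proof. ∎

### C. Comparison with earlier algorithms

For one component, Theorems 2 and 3 determine the worst-case sample complexity as $\Theta(1/(\gamma^2\epsilon))$ whenever $\gamma\le1/2$ and $\epsilon$ is below a fixed inverse polylogarithm of $1/\gamma$. For larger $\epsilon\le1/100$ they determine it up to polylogarithmic factors. The algorithms for a single state [6–8] avoid our additive term, but they do not handle a subtraction.

Ref. [9] states a count that is quadratic in $1/\gamma$ for one component and exponential in $R$ for several. The quadratic count is the cost of one call to its block encoding. The power method makes many calls, and each consumes new copies, so we do not use that count as an end-to-end benchmark. In Theorem 2 every sample is counted, and the coefficient of $1/\epsilon$ is bounded independently of $R$.

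## V. Preparing Signed Samples, and Applications

Let $A=\sum_aq_a\rho_a$, where the $\rho_a$ are unknown states and the real coefficients $q_a$ are known. Put $\Gamma=\sum_a|q_a|$. Draw $a$ with probability $|q_a|/\Gamma$, and label a copy of $\rho_a$ with the sign of $q_a$. This is a signed sample for $H=A/\Gamma$, so Theorem 2 applies.

**Corollary 1.** If the top eigenvalue of $A$ and its gap are at least a known $g>0$, its top eigenvector can be prepared with infidelity $\epsilon$ from
$$O\Big((\Gamma/g)^2\big[\epsilon^{-1}+\log^c(4\Gamma/g)\big]\Big)$$
copies in total.

This covers the contrastive covariance $\rho-t\rho_{\rm background}$ of [10]. It also covers the centered covariance $\bar\rho-\mu\mu^\dagger$, given $\|\mu\|$ and copies of $\bar\rho$ and of the normalized centroid. If controlled preparation circuits are available, as in [9], centering can also be done without signs by encoding differences of random pairs of data points. Corollary 1 needs only copies.

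The case $A=|\psi\rangle\langle\psi|$ is a quasiprobability representation of a pure state [11, 12]. Such a representation is normally used only for expectation values, at a cost of $O(\Gamma^2/\delta^2)$ samples for accuracy $\delta$. Taking $g=1$ and $\epsilon=\delta^2$ shows that nearly the same budget produces the state.

**Corollary 2.** Suppose $|\psi\rangle\langle\psi|=\sum_aq_a\rho_a$ with known coefficients. A noiseless processor acting jointly on $O(\Gamma^2[\delta^{-2}+\log^c(4\Gamma)])$ samples prepares $\psi$ with infidelity at most $\delta^2$, and hence within trace distance $\delta$.

The source (11) is such a representation with $\Gamma=1/\gamma$. So the term $\Gamma^2/\delta^2$ is necessary for this infidelity when $\Gamma\ge2$ and $\delta\le1/10$.

Finally, apply Theorem 1 to $(\rho-\rho')/2$ and to its negative.

**Corollary 3.** For unknown states $\rho,\rho'$ of any dimension and rank, the operator norm $\|\rho-\rho'\|$ can be estimated to additive error $w$, with probability at least $2/3$, from $\widetilde O(w^{-2})$ copies.

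This is optimal up to logarithms, since the task includes estimating the bias of a coin.

## VI. Outlook and Conclusion

Subtraction leaves the worst-case leading cost of QPCA unchanged for positive, gapped eigenvalues. In the exact constant (2), the denominators come from the signed matrix $H$ and the numerators from the unsigned state $\tau$. The step that avoids a cubic cost is the sieve, where Pauli exclusion limits the error in each direction independently of how many candidates share the samples.

We have not removed the additive term in Theorem 2, and its exponent is large. It is open whether $O(\gamma^{-2})$ samples suffice at constant infidelity, and whether the dependence on $R$ in that term is needed. All our bounds also assume noiseless processing. Using Corollary 2 for error mitigation would require the joint operations to be more reliable than the device that supplies the samples.

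## References

[1] S. Lloyd, M. Mohseni, P. Rebentrost, *Quantum principal component analysis*, Nat. Phys. 10, 631 (2014).

[2] M. H. Gordon, M. Cerezo, L. Cincio, P. J. Coles, *Covariance matrix preparation for quantum principal component analysis*, PRX Quantum 3, 030334 (2022).

[3] J. I. Cirac, A. K. Ekert, C. Macchiavello, *Optimal purification of single qubits*, Phys. Rev. Lett. 82, 4344 (1999).

[4] A. M. Childs, H. Fu, D. Leung, Z. Li, M. Ozols, V. Vyas, *Streaming quantum state purification*, Quantum 9, 1603 (2025).

[5] Z. Li, H. Fu, T. Isogawa et al., *Optimal quantum purity amplification*, arXiv:2409.18167.

[6] A. M. Dalzell et al., *A distillation-teleportation protocol for fault-tolerant QRAM*, arXiv:2505.20265.

[7] T. Scharnhorst, J. Spilecki, J. Wright, *Nonasymptotic bounds for quantum purity amplification*, arXiv:2605.27262.

[8] Z. Li, E. Theil, A. W. Harrow, I. Chuang, *An exponential sample-complexity advantage for coherent quantum inference*, arXiv:2605.21457, and their companion work on arbitrary eigenstates.

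[9] N. A. Nghiem, *New quantum algorithm for principal component analysis*, arXiv preprint (January 2025).

[10] A. Abid, M. J. Zhang, V. K. Bagaria, J. Zou, *Exploring patterns enriched in a dataset with contrastive principal component analysis*, Nat. Commun. 9, 2134 (2018).

[11] K. Temme, S. Bravyi, J. M. Gambetta, *Error mitigation for short-depth quantum circuits*, Phys. Rev. Lett. 119, 180509 (2017).

[12] X. Yuan, B. Regula, R. Takagi, M. Gu, *Virtual quantum resource distillation*, Phys. Rev. Lett. 132, 050203 (2024).

[13] S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, T. J. Yoder, *Hamiltonian simulation with optimal sample complexity*, npj Quantum Inf. 3, 13 (2017).

[14] A. Barenco et al., *Stabilization of quantum computations by symmetrization*, SIAM J. Comput. 26, 1541 (1997).

[15] T. Prosen, *Third quantization: a general method to solve master equations for quadratic open Fermi systems*, New J. Phys. 10, 043026 (2008).

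[16] H. P. Yuen, M. Lax, *Multiple-parameter quantum estimation and measurement of nonselfadjoint observables*, IEEE Trans. Inf. Theory 19, 740 (1973).

[17] I. Marvian, *Coherence distillation machines are impossible in quantum thermodynamics*, Nat. Commun. 11, 25 (2020).

[18] R. D. Gill, B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli 1, 59 (1995).

[19] D. Motlagh, N. Wiebe, *Generalized quantum signal processing*, PRX Quantum 5, 020368 (2024).

## Appendix: Preliminaries

**Fermions.** On an antisymmetric $\ell$-particle vector $\phi$, define $c^\dagger(f)\phi=\sqrt{\ell+1}\,\Pi(\phi\otimes f)$. For an orthonormal basis these operators satisfy $\{c_a,c_b^\dagger\}=\delta_{ab}$ and $\{c_a,c_b\}=0$. The particle and hole matrices obey
$$\langle f|D|f\rangle=\operatorname{Tr}[\sigma c^\dagger(f)c(f)],\qquad\langle f|h|f\rangle=\operatorname{Tr}[\sigma c(f)c^\dagger(f)].$$
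Both expressions are nonnegative. Hence $0\le D\le(\operatorname{Tr}\sigma)I$, which is the form of Pauli exclusion used above.

**Lemma 4 (Generalized quantum signal processing [19]).** Let $p$ be a complex polynomial of degree at most $T$ with $|p|\le1$ on the unit circle. There are $u_0,\dots,u_T\in U(2)$ such that
$$\langle0|\,u_T\,\mathrm{diag}(1,\xi)\,u_{T-1}\cdots\mathrm{diag}(1,\xi)\,u_0\,|0\rangle=p(\xi).$$
This is a polynomial identity, so it holds for every complex $\xi$.

**Lemma 5 (Window polynomial).** There is an absolute constant $c_0$ such that, for $w,\zeta\in(0,1/2]$ and $[a,b]\subseteq[w,1]$, some polynomial of degree at most $2\lceil c_0w^{-1}\log(1/\zeta)\rceil$ has the properties listed in Section III B.

*Proof.* Put $M=\lceil4\pi/w\rceil$ and consider the trigonometric polynomial
$$\left(\frac{\sin(My/2)}{M\sin(y/2)}\right)^{2r}$$
on $[-\pi,\pi]$. It has degree less than $rM$ and integral $\Omega(1/(M\sqrt r))$. It is bounded by $(\pi/(M|y|))^{2r}$, so its integral over $|y|\ge w/2$ is $O(4^{-r}/M)$. For $r=O(\log(1/\zeta))$, the normalized kernel therefore has mass at most $\zeta$ on that set.

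Convolve this kernel with the indicator of $[a-w/2,b+w/2]$. The result takes values in $[0,1]$, is at least $1-\zeta$ on the window, and is at most $\zeta$ outside the enlarged window. Multiplying by $e^{-irMy}$ turns it into a polynomial in $e^{-iy}$ of degree at most $2rM$. ∎
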